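# Exact cutoff points for minimax estimation of a bounded Binomial proportion under all Bregman losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be Binomial$(n,p)$ with $p\in[a,1-a]$ and $0<a<1/2$. The Bayes estimator $\delta_{BU}$ for the uniform prior on the two end points is the same under every Bregman loss whose generator has a positive, continuous second derivative. For each $n$, we find the cutoff point $\mu^*(n)$ such that $\delta_{BU}$ is minimax under all such losses symmetric about $1/2$ if and only if $1-2a\le\mu^*(n)$. We show that $\mu^*(n)\ge 1/(2\sqrt n)$, with equality for $n=1$, and that $\sqrt n\,\mu^*(n)\to0.75179\ldots$. Without symmetry of the loss, the order $n^{-1/2}$ is lost. For $p\in[a,b]$ with $0<a<b<1$, every loss in the class has a least favourable prior on $\{a,b\}$ if and only if $n(b-a)\le\min(a,1-b)$. On symmetric intervals, the cutoff remains of order $1/n$ when the asymmetry of the generator's second derivative is limited by any fixed factor $K>1$.

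*AMS subject classifications.* 62C20, 62F10, 62F15, 62F30

*Key words and phrases:* Minimax estimation, restricted parameter space, binomial distribution, Bregman loss, proper scoring rule, entropy loss

## 1. Introduction

When a parameter is confined to a short interval, a least favourable prior often sits on the end points. This was established for a normal mean by Casella and Strawderman (1981), for general models by DasGupta (1985), and for convex losses by Eichenauer-Herrmann and Fieger (1992). How short the interval must be depends on the loss. Since the loss is seldom known precisely, it is useful to have conditions that hold for a whole class of losses, and to know that they cannot be relaxed.

We study this question for a Binomial proportion $p\in[a,1-a]$, a constraint that occurs in randomized response (Warner, 1965). Following work of Marchand and MacGibbon (2000), Marchand, Perron and Gueye (2005), hereafter MPG, proved that the boundary uniform Bayes estimator $\delta_{BU}$ is minimax under squared error loss when $1-2a\le1/\sqrt{2n}$. They also gave a finer sufficient condition, whose cutoff point is asymptotically $0.755233/\sqrt n$. They then observed that $\delta_{BU}$ stays Bayes when squared error is weighted by a nondecreasing function of $|p-1/2|$. Their conditions therefore make one estimator minimax for many losses at once.

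That observation has a much wider scope. Being a posterior mean, $\delta_{BU}$ is Bayes under every Bregman loss. These losses are the regrets of proper scoring rules (Savage, 1971), and they include squared error and entropy loss. We determine exactly how far simultaneous minimaxity extends over this class, taking generators with a positive, continuous second derivative.

For losses symmetric about $1/2$, Theorem 1 gives a necessary and sufficient condition for every $n\ge1$. By Theorem 2, it holds whenever
$$1-2a\le\frac1{2\sqrt n},$$
and $1/2$ is the best constant valid for all $n$. The best asymptotic constant is $\kappa=0.75179\ldots$, the maximizer of $x\Phi(-x)$.

For losses that need not be symmetric, we let the masses at the end points depend on the loss. Even so, Theorem 3 shows that every Bregman loss has a least favourable prior on the end points if and only if
$$1-2a\le\frac1{2n+1}.$$
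That theorem covers all intervals $[a,b]\subset(0,1)$. Corollary 2 shows that an arbitrarily small allowance for asymmetry already reduces the order from $n^{-1/2}$ to $n^{-1}$.

The losses which show that these conditions are necessary depend on $n$ and on the interval. Our cutoff points are thus exact for classes of losses. They are not the cutoff points for a single loss such as squared error, which is the subject of a conjecture in MPG.

In related work, Braess and Dette (2004) find the asymptotic minimax risk for a constrained proportion under entropy loss, and Hamura (2021) studies Bayes estimators and predictive densities for a restricted proportion. Dytso et al. (2022) bound the support size of least favourable priors for Bregman losses and compute such priors numerically. We are not aware of earlier exact conditions that are uniform over these losses. Our starting point is the mixture representation of Schervish (1989); see also Ehm et al. (2016). Each of its components is the regret in a two-action problem. For a single such problem, two-point least favourable priors and the constant $\kappa$ are familiar from the theory of treatment choice (Hirano and Porter, 2009; Stoye, 2009), where Tetenov (2012) studied asymmetric regret. Here, one estimator and one prior must serve for all the components together.

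Section 2 collects notation and inequalities for Binomial tails. Section 3 treats symmetric losses first, and then general ones.

## 2. Definitions and Preliminaries

Let $p\in[a,b]$ with $0<a<b<1$.

**Definition 1.** *A Bregman loss is a loss*
$$L_\psi(d,p)=\psi(p)-\psi(d)-\psi'(d)(p-d),$$
*where $\psi''$ is continuous and positive on $(0,1)$. It is symmetric if $\psi''(c)=\psi''(1-c)$ for all $c$. Its risk is denoted by $\mathrm R_\psi(p,\delta)$.*

Squared error has $\psi''=2$, and entropy loss has $\psi''(c)=1/\{c(1-c)\}$. Projection onto $[a,b]$ cannot increase the loss, so we take estimators with values in $[a,b]$. Taylor's formula gives Schervish's representation
$$L_\psi(d,p)=\int_a^b\ell_c(d,p)\,\psi''(c)\,dc,\qquad \ell_c(d,p)=(p-c)_+\mathbf 1\{d\le c\}+(c-p)_+\mathbf 1\{d>c\}.\tag{1}$$
For a prior $\pi$, the posterior expected loss of $d$ exceeds that of $\delta_\pi(x)=E(p|x)$ by $L_\psi(d,\delta_\pi(x))$. Hence $\delta_\pi$ is the unique Bayes estimator, and the Bayes risk is
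$$r_\psi(\pi)=E\,\psi(p)-E\,\psi(\delta_\pi(X)).\tag{2}$$

**Lemma 1.** *For a Bregman loss and a prior $\pi$ on $\{a,b\}$, the following are equivalent: (i) $\delta_\pi$ is minimax; (ii) $\pi$ is least favourable; (iii) $\mathrm R_\psi(p,\delta_\pi)\le r_\psi(\pi)$ for all $p\in[a,b]$.*

**Proof.** Since $r_\psi$ is weakly continuous, it has a maximizer $\pi^*$. Let $\pi_\epsilon$ be the mixture of $\pi^*$ and a point mass at $p$, with weights $1-\epsilon$ and $\epsilon$. Then
$$r_\psi(\pi^*)\ge r_\psi(\pi_\epsilon)\ge(1-\epsilon)r_\psi(\pi^*)+\epsilon\,\mathrm R_\psi(p,\delta_{\pi_\epsilon}).$$
Letting $\epsilon\to0$ gives $\mathrm R_\psi(p,\delta_{\pi^*})\le r_\psi(\pi^*)$. Thus (ii) implies (iii), and it is standard that (iii) implies (i).

The same inequality shows that the minimax risk is $r_\psi(\pi^*)$, so (i) forces $\delta_\pi=\delta_{\pi^*}$. For any prior, the numbers $m_x=E[p^x(1-p)^{n+1-x}]$ satisfy
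$$\frac{m_{x+1}}{m_x}=\frac{E(p|x)}{1-E(p|x)},\qquad \sum_{x=0}^{n+1}\binom{n+1}xm_x=1.$$
Therefore $\pi$ and $\pi^*$ have the same moments up to order $n+1\ge2$. In particular, $(p-a)(b-p)$ has mean zero under $\pi^*$, and $\pi^*=\pi$. $\square$

In the rest of this section and in Section 3.1, we take $b=1-a$ and put
$$t=2p-1,\quad \mu=1-2a,\quad \eta=\tanh^{-1}\mu,\quad Y=2X-n,\quad \rho_y=\tanh(\eta y),$$
$$N=n+1,\qquad M=\eta\sqrt N,\qquad \nu=\lfloor(n-1)/2\rfloor .$$
Probabilities are indexed by $t\in[-\mu,\mu]$. We use three facts from Perron (2003), restated in Lemmas 1 and 2 of MPG: $\delta_{BU}=(1+\mu\rho_Y)/2$; $E_\mu[\operatorname{sgn}Y\mid|Y|]=\rho_{|Y|}$; and $|Y|$ is stochastically increasing in $t\ge0$.

Let $\mathcal K_n$ be the set of positive values of $Y$, and let $k_0\in\{1,2\}$ be its least element. For $k\in\mathcal K_n$, the tail $A_k(t)=P_t(Y\ge k)$ has derivative
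$$A_k'(t)=C_k(1+t)^{k-1}(1-t^2)^{(n-k)/2},\qquad C_k=\frac n{2^n}\binom{n-1}{(n+k)/2-1}.\tag{3}$$

**Definition 2.** *Let $\tau_n$ be the maximizer on $(0,1)$ of $t\int_t^1(1-s^2)^\nu ds$. Let $\sigma_n$ be the solution in $\mu$ of $\max_{k\in\mathcal K_n}S_k(\mu)=1$, where*
$$S_k(\mu)=\rho_k\,P_0(|Y|\ge k)+E_\mu[\max(\rho_{|Y|},\rho_k)].$$
*Set $\mu^*(n)=\min(\tau_n,\sigma_n)$.*

Both numbers are well defined. The first function is strictly log-concave and vanishes at $0$ and $1$. Each $S_k$ is continuous and strictly increasing, from $0$ to a limit exceeding $1$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $H(x)=\phi(x)/\Phi(-x)$. We have $0<H'<1$ (Sampford, 1953). The constant $\kappa=0.75179\ldots$ solves $\kappa H(\kappa)=1$.

The next lemma compares Binomial and normal tails. Part (b) is a one-dimensional case of Caffarelli's (2000) contraction theorem, for which we include a direct proof.

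**Lemma 2.** *For $k\in\mathcal K_n$, write $G(s)=A_k(\tanh s)=\Phi(\zeta(s))$ and $z_k=-\zeta(0)$. Then:*

*(a) $G$ is log-concave on $\mathbb R$;*

*(b) $0<\zeta'\le\sqrt N$;*

*(c) $z_k\ge(k-1)/\sqrt N$.*

*In particular,*
$$A_k(0)=\Phi(-z_k),\quad A_k(\mu)\le\Phi(M-z_k),\quad A_k(-\mu)\ge\Phi(-M-z_k),\quad k\eta\le Mz_k+\eta.\tag{4}$$

**Proof.** By (3), $G$ is a distribution function with density $g(s)\propto e^{(k-1)s}(\cosh s)^{-N}$. Hence $-N\le(\log g)''<0$, and (a) follows.

For (b), fix $s$ and put $x=(\log g)'(s)/\sqrt N$. Then $g(s+h)\ge g(s)\exp(x\sqrt N h-Nh^2/2)$. Integrating over $h<0$ and over $h>0$ gives
$$g(s)\le\sqrt N\,\Phi(\zeta)H(x),\qquad g(s)\le\sqrt N\,\Phi(-\zeta)H(-x).$$
Use the first inequality if $x\le-\zeta$, and the second otherwise. Since $H$ increases, we obtain $g(s)\le\sqrt N\phi(\zeta)$ in both cases.

For (c), note that $G(0)/(1-G(0))=E\,e^{-2(k-1)U}$, where $U$ has density proportional to $g$ on $(0,\infty)$. The ratio of $g$ to the normal density with mean $(k-1)/N$ and variance $1/N$ increases on $(0,\infty)$. Replacing $g$ by that density can therefore only increase the expectation. This gives $G(0)\le\Phi(-(k-1)/\sqrt N)$. $\square$

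**Lemma 3.** *For all $n\ge1$,*
$$\frac\kappa{\sqrt{n+3}}\le\tau_n\le\frac\kappa{\sqrt{2\nu+3/2}}\le\frac\kappa{\sqrt{n-1/2}}.$$
*In particular, $n\tau_n^2\le4\kappa^2/3<1$.*

**Proof.** For the lower bound we may take $n$ odd, since $\tau_n=\tau_{n-1}$ for even $n$. By (3), $\tau_n$ then maximizes $t(1-A_1(t))$. Let $t=\kappa/\sqrt{n+3}$ and $x=\sqrt N\,t/(1-t^2)$. Since $(1-t^2)^2\ge1-2/(n+3)$, we have $x\le\kappa$. For $k=1$ we have $\zeta(0)=0$, so Lemma 2(b) gives $\zeta=\zeta(\tanh^{-1}t)\le x$ and
$$\frac d{dt}\{t(1-A_1(t))\}\ge\phi(\zeta)\Big\{\frac1{H(\zeta)}-x\Big\}\ge0.$$
Thus $t\le\tau_n$.

For the upper bound, let $I_\nu=\int_0^1(1-s^2)^\nu ds$, $\beta^2=2\nu+3/2$ and $t=\kappa/\beta$. The recursion $I_{\nu+1}/I_\nu=(2\nu+2)/(2\nu+3)$ shows that $(2\nu+3/2)I_\nu^2$ increases. Its limit is $\pi/2$ by Wallis' formula, so $I_\nu\le\sqrt{\pi/2}/\beta$. For $0\le s\le t$ we have $\beta^2s^2\le3/2$, whence
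$$(1-s^2)^\nu\ge e^{-\nu s^2/(1-s^2)}\ge e^{-\beta^2s^2/2}.$$
Consequently,
$$\int_0^t(1-s^2)^\nu ds+t(1-t^2)^\nu\ge\frac{\sqrt{2\pi}}\beta\Big\{\Phi(\kappa)-\frac12+\kappa\phi(\kappa)\Big\}=\frac{\sqrt{\pi/2}}\beta\ge I_\nu .$$
The function defining $\tau_n$ thus has a nonpositive derivative at $t$, and $\tau_n\le t$. The remaining assertions follow from $n\le2\nu+2$. $\square$

**Lemma 4.** *For $0\le t<1$ and $k\in\mathcal K_n$, let*
$$Q_k(t)=A_k'(t)+A_k'(-t),\quad D_k(t)=A_k'(t)-A_k'(-t),\quad V_k(t)=\int_0^tQ_k(s)\,ds+tQ_k(t).$$
*Then:*

*(a) $Q_{k_0}(t)=(1-t^2)^\nu/I_\nu$;*

*(b) $V_k(t)\le1$ for $t\le\tau_n$;*

*(c) $0\le2D_k(t)\le(k-1)V_k(t)$.*

**Proof.** Part (a) follows from (3) and $\int_0^1Q_k=1$.

For (b), put $s=\tanh^{-1}t$. Then $Q_k(t)=2C_k(1-t^2)^{(n-1)/2}\cosh((k-1)s)$. For $k+2\le n$, it follows that
$$\frac{Q_{k+2}(t)}{Q_k(t)}=\frac{1-k/n}{1+k/n}\cdot\frac{1+t\tanh(ks)}{1-t\tanh(ks)}.$$
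If $t\le\tau_n$, Lemma 3 gives $t\tanh(ks)\le kt^2\le k/n$, so the ratio is at most $1$. Hence $V_k\le V_{k_0}$ on $[0,\tau_n]$. By (a), $1-V_{k_0}(t)$ is the derivative of $t\int_t^1(1-s^2)^\nu ds/I_\nu$, which is nonnegative there.

Part (c) is trivial for $k=1$. For $j=k-1\ge1$, put $B_j(s)=(1+s)^j+(1-s)^j$. On $[0,1]$, $B_j$ is nondecreasing and $B_j\ge B_{j-1}$. Each of the two terms of $V_k(t)$ is therefore at least
$$C_k(1-t^2)^{(n-k)/2}\int_0^tB_{j-1}(s)\,ds=D_k(t)/j\ge0.\qquad\square$$

## 3. Minimaxity Results

### 3.1. *Symmetric Bregman losses*

Under a symmetric loss, the risk of $\delta_{BU}$ is even in $t$. By Lemma 1, $\delta_{BU}$ is minimax exactly when this risk is largest at $t=\mu$.

**Theorem 1.** *Let $n\ge1$ and $0<a<1/2$. The estimator $\delta_{BU}$ is minimax on $[a,1-a]$ under every symmetric Bregman loss if and only if $1-2a\le\mu^*(n)$. In that case, it remains minimax when any of these losses is multiplied by a positive nondecreasing function of $|p-1/2|$.*

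**Proof.** For $0<c<\mu$, let $R_c(t)$ be the risk of $\delta_{BU}$ under the loss $2(\ell_{(1+c)/2}+\ell_{(1-c)/2})$. By (1),
$$\mathrm R_\psi(p,\delta_{BU})=\frac14\int_0^\mu R_c(t)\,\psi''\Big(\frac{1+c}2\Big)dc.\tag{5}$$
We ignore the finitely many values $c=\mu\rho_k$. If $c>\mu\rho_n$, then $R_c(t)=(|t|-c)_+$, which is largest at $\mu$. Otherwise, let $k$ be the least element of $\mathcal K_n$ with $c<\mu\rho_k$. For $t\ge0$,
$$R_c(t)=(t-c)_++(c-t)A_k(t)+(c+t)A_k(-t),\tag{6}$$
and, for $t\ne c$,
$$R_c'(t)=\mathbf 1\{t>c\}-V_k(t)+cD_k(t).\tag{7}$$
For fixed $k$, (6) shows that $R_c(0)-R_c(\mu)$ is affine in $c$, with positive slope $2A_k(0)+P_\mu(|Y|<k)$. Moreover,
$$R_c(0)=cP_0(|Y|\ge k),\qquad R_c(\mu)=\mu-c-E_\mu[(\mu\rho_{|Y|}-c)\mathbf 1\{|Y|\ge k\}].$$
Therefore
$$R_c(0)-R_c(\mu)\ \uparrow\ \mu\{S_k(\mu)-1\}\qquad\text{as }c\uparrow\mu\rho_k.\tag{8}$$

*Necessity.* If $\mu>\sigma_n$, then (8) gives an interval of values of $c$ with $R_c(0)>R_c(\mu)$. Suppose instead that $\mu>\tau_n$. By (6) and Lemma 4(a),
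$$R_c(t)\to\frac t{I_\nu}\int_t^1(1-s^2)^\nu ds\qquad\text{as }c\downarrow0.$$
Hence $R_c(\tau_n)>R_c(\mu)$ for all small $c$. In either case, choose a continuous, positive, symmetric $\psi''$ for which the weight in (5) is sufficiently concentrated on those values of $c$. The risk at an interior point then exceeds the risk at the end points. By Lemma 1, $\delta_{BU}$ is not minimax.

*Sufficiency.* Let $\mu\le\mu^*(n)$. We show that $R_c(t)\le R_c(\mu)$ for $0\le t\le\mu$, in three cases.

(i) *$t\ge c$.* By (7) and Lemma 4(b) and (c), $R_c$ is nondecreasing on $[c,\mu]$.

(ii) *$t<c$ and $c(k-1)\le2$.* By (7) and Lemma 4(c), $R_c$ is nonincreasing on $[0,c]$. Also $R_c(0)\le R_c(\mu)$, by (8) and $\mu\le\sigma_n$.

(iii) *$t<c$ and $c(k-1)>2$.* Lemma 3 gives $(n-1)\tau_n<2$ for $n\le9$, so here $n\ge10$. From $\mu\le\kappa/\sqrt{n-1/2}$ we obtain $\eta<1/4$ and $M<0.83$. It suffices to check these bounds at $n=10$, because $\eta/\mu$ increases with $\mu$. Lemma 2(c) now gives
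$$z:=z_k>\frac2{\mu\sqrt N}\ge\frac2M>2.4.$$
Put $v=z-2.4$. Write $t=\tanh(u\eta)$ with $0\le u\le1$, so that $t\ge u\mu$. By Lemma 2(a), $A_k(\pm t)\le\Phi(-z)e^{\pm\lambda u}$, where $\lambda=\eta(\log G)'(0)$. Replacing $c$ by $\mu$ in the last two terms of (6) yields
$$R_c(t)\le2\mu\,\Phi(-z)\{\cosh(\lambda u)-u\sinh(\lambda u)\}.\tag{9}$$
Since $H(2.4)=2.7318\ldots$ and $H'<1$, Lemma 2(b) gives
$$0<\lambda\le MH(z)\le2.27+0.83v.$$

We bound the expression in braces in (9). If $\lambda\le2.27$ and $x=\lambda u$, it is at most
$$\cosh x-\frac{x\sinh x}{2.27}=1+\sum_{i\ge1}\Big(1-\frac{2i}{2.27}\Big)\frac{x^{2i}}{(2i)!}\le1+0.06x^2-0.03x^4\le1.03.$$
For any $\lambda$, it equals $\{(1-u)e^{\lambda u}+(1+u)e^{-\lambda u}\}/2$, whose logarithmic derivative in $\lambda$ is at most $1$. It is therefore at most $1.03e^{0.83v}$. Since $H$ increases, we also have $\Phi(-z)\le\Phi(-2.4)e^{-2.7v}\le0.0082e^{-2.7v}$. Thus
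$$R_c(t)\le2\mu\,(0.0085)\,e^{-1.87v}.$$
On the other hand, (6), $c<\mu\rho_k$ and (4) give
$$R_c(\mu)\ge\mu(1-\rho_k)(1-A_k(\mu))\ge\frac{2\mu\,\Phi(z-M)}{1+e^{2Mz+2\eta}}\ge\frac{2\mu\,\Phi(1.57)}{1+e^{4.484}}\,e^{-1.66v}\ge2\mu\,(0.01)\,e^{-1.66v}.$$
This completes case (iii).

By (5), the risk is largest at the end points, so $\delta_{BU}$ is minimax. The last assertion follows as in Lemma 5 of MPG: the weight leaves the Bayes estimator unchanged, and it is itself largest at the end points. $\square$

We next evaluate the cutoff point.

**Theorem 2.**

*(a) For all $n\ge1$, $\mu^*(n)\ge1/(2\sqrt n)$, with equality for $n=1$.*

*(b) For $n\ge55$, $\mu^*(n)=\tau_n$. For these $n$,*
$$\frac\kappa{\sqrt{n+3}}\le\mu^*(n)\le\frac\kappa{\sqrt{n-1/2}},$$
*and so $\sqrt n\,\mu^*(n)\to\kappa$.*

**Proof.** For $0<M\le1$, put $\Delta=2\Phi(M/2)-1$ and
$$J(M)=\log\frac{1-\Delta}\Delta-M^2\,\frac{12+M^2}{12-M^2}.$$
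The function $J$ is decreasing. We first show that
$$M\le1\ \text{ and }\ 2\eta\le J(M)\quad\Longrightarrow\quad\mu\le\sigma_n.\tag{10}$$
By (6) and (8), the inequality $S_k(\mu)\le1$ reads
$$2\rho_kA_k(0)\le(1-\rho_k)(1-A_k(\mu))+(1+\rho_k)A_k(-\mu),$$
or equivalently,
$$e^{2k\eta}\{A_k(0)-A_k(-\mu)\}\le1-A_k(\mu)+A_k(0).\tag{11}$$
By (4), the right side is at least $1-\{\Phi(z_k)-\Phi(z_k-M)\}\ge1-\Delta$. With $y=z_k+M/2$, (4) also gives
$$A_k(0)-A_k(-\mu)\le e^{-y^2/2}\int_{-M/2}^{M/2}\cosh(ys)\phi(s)\,ds\le\Delta e^{-y^2/2}\,\frac{\sinh(yM/2)}{yM/2}\le\Delta e^{-(1-M^2/12)y^2/2}.$$
The second inequality holds because $\cosh(ys)$ increases and $\phi(s)$ decreases in $|s|$. The third uses $\sinh x\le xe^{x^2/6}$ for $x\ge0$. Finally, $2k\eta\le2\eta+2My-M^2$. Maximizing over $y$ bounds the left side of (11) by
$$\Delta\exp\Big\{2\eta+M^2\,\frac{12+M^2}{12-M^2}\Big\}.$$
This proves (10).

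For (a), direct calculation gives $\tau_1=\tau_2=1/2$. For $n=1$, $S_1(\mu)=2\mu$, so $\mu^*(1)=1/2$. For $n=2$, $S_2(\mu)=3\mu/(1+\mu^2)$, so $\mu^*(2)=(3-\sqrt5)/2>1/(2\sqrt2)$. For $n\ge3$, take $\mu=1/(2\sqrt n)$. Then $\mu\le\kappa/\sqrt{n+3}\le\tau_n$. Also $M<0.6$ and $2\eta<0.6$, while $J(0.6)=0.793\ldots$. Hence (10) applies.

For (b), take $\mu=\tau_n\le\kappa/\sqrt{n-1/2}$ with $n\ge55$. Then $M<0.765$ and $2\eta<0.205$, while $J(0.765)>0.21$. By (10), $\tau_n\le\sigma_n$. The bounds follow from Lemma 3. $\square$

**Remark 1.** For $n\ge55$, MPG's condition $1-2a\le1/\sqrt{2n}$ thus gives minimaxity under every symmetric Bregman loss, including entropy loss. It does not give minimaxity under the whole class for $n=1$ or $n=2$. The case $n=2$ also shows that $\sigma_n$ cannot be dropped from Definition 2. MPG's finer condition fails to extend to the whole class for all large $n$, though only narrowly, since $0.755233>\kappa$.

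Passing to the limit gives the corresponding result for a bounded normal mean. For squared error alone, Casella and Strawderman's cutoff point is about $1.0567$.

**Corollary 1.** *Let $Z$ be normal with mean $\theta\in[-m,m]$ and variance $1$. The estimator $m\tanh(mZ)$ is minimax under every loss $L_\psi$ with $\psi''$ continuous, positive and even on $\mathbb R$ if and only if $m\le\kappa$.*

**Proof.** For $m<\kappa$, apply Theorems 1 and 2 with $\mu=m/\sqrt n$, $t=\theta/\sqrt n$ and the generator $p\mapsto\psi(\sqrt n(2p-1))$. As $n\to\infty$, $\eta Y$ converges in distribution to $mZ$, so the risks converge. The limiting risk is therefore largest at $\pm m$, which gives minimaxity. Continuity in $m$ covers $m=\kappa$.

For $m>\kappa$, the analogue of $R_c$ tends to $2\theta\Phi(-\theta)$ as $c\downarrow0$, for $\theta\ge0$. This is larger at $\kappa$ than at $m$, and we conclude as in Theorem 1. Lemma 1 carries over, with its moment argument replaced by the fact that the posterior mean determines the prior. Indeed, $E(\theta|z)-z$ is the logarithmic derivative of the marginal density. $\square$

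### 3.2. *General Bregman losses*

We return to an arbitrary interval $[a,b]\subset(0,1)$. We begin by constructing losses, with curvature concentrated near the end points, for which no prior on $\{a,b\}$ is least favourable.

**Lemma 5.** *Let $0\le\omega<1$, and suppose that some $p_0\in(a,b)$ satisfies*
$$(1-\omega)(p_0-a)(1-p_0)^n>(b-a)(1-b)^n.\tag{12}$$
*Then there is a Bregman loss for which no prior on $\{a,b\}$ is least favourable. If $b=1-a$, it can be chosen with $\omega\psi''(1-x)\le\psi''(x)$ for all $x$.*

**Proof.** For small $\epsilon>0$, put $c=a+\epsilon$, $c'=b-\epsilon$ and
$$\psi_\epsilon(x)=(x-c)_++\omega(x-c')_+.$$
The posterior mean is Bayes under both $\ell_c$ and $\ell_{c'}$. Hence (2), applied to $\psi_\epsilon$, gives the Bayes risk under $\ell_c+\omega\ell_{c'}$. Write $f(p)=(1-p)^n$.

Consider the randomized estimator that equals $a$ with probability $q$ when $X=0$, and equals $(a+b)/2$ otherwise. Its risks at $a$ and $b$ are
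$$\epsilon(1-qf(a))\qquad\text{and}\qquad\omega\epsilon+q(b-c)f(b).$$
They agree for $q=(1-\omega)\epsilon/\{(b-c)f(b)+\epsilon f(a)\}$, which lies in $[0,1]$ for small $\epsilon$. Every prior on $\{a,b\}$ thus has Bayes risk at most
$$\epsilon-\frac{(1-\omega)\epsilon^2f(a)}{(b-c)f(b)+\epsilon f(a)}.\tag{13}$$

Now give $a$ and $p_0$ masses proportional to $(p_0-c)f(p_0)$ and $\epsilon f(a)$, respectively. The posterior mean equals $c$ at $X=0$ and exceeds $c$ otherwise. By (2), the Bayes risk under $\ell_c$ alone is $E(c-p)_+$, which equals
$$\epsilon-\frac{\epsilon^2f(a)}{(p_0-c)f(p_0)+\epsilon f(a)}.\tag{14}$$
By (12), (14) is strictly larger than (13) for small $\epsilon$. Fix such an $\epsilon$.

We can approximate $\psi_\epsilon$ uniformly on $[a,b]$ by generators with
$$\psi''(x)=h(x)+\omega h(a+b-x)+\epsilon',$$
where $h$ is a continuous probability density supported near $c$, and $\epsilon'>0$ is small. By (2), $|r_\psi-r_{\psi_\epsilon}|\le2\sup_{[a,b]}|\psi-\psi_\epsilon|$ for all priors, so the strict inequality persists. When $a+b=1$, these generators satisfy the stated bound. $\square$

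With $\omega=0$, this construction turns out to be the only obstruction.

**Theorem 3.** *Let $n\ge1$ and $0<a<b<1$. Every Bregman loss has a least favourable prior supported on $\{a,b\}$ if and only if*
$$n(b-a)\le\min(a,1-b).\tag{15}$$
*For $b=1-a$, this condition is $1-2a\le1/(2n+1)$.*

**Proof.** If $n(b-a)>1-b$, then $(p-a)(1-p)^n$ has a negative derivative at $b$. Lemma 5 then applies with $\omega=0$. The case $n(b-a)>a$ follows on replacing $(X,p)$ by $(n-X,1-p)$.

Assume (15). We show that, for every prior $\pi$ on $\{a,b\}$ that charges both points,
$$\mathrm R_\psi(p,\delta_\pi)\le\max\{\mathrm R_\psi(a,\delta_\pi),\mathrm R_\psi(b,\delta_\pi)\},\qquad a\le p\le b.\tag{16}$$
This is enough. As the mass at $b$ moves from $0$ to $1$, the difference of the two end point risks varies continuously and changes sign. Where it vanishes, (16) and Lemma 1 show that $\pi$ is least favourable.

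Write
$$p=a+(b-a)u,\qquad c=a+(b-a)v,\qquad\delta_\pi(x)=a+(b-a)\gamma(x).$$
The posterior probability $\gamma(x)$ of $b$ increases from $\gamma_-=\gamma(0)$ to $\gamma_+=\gamma(n)$. Ignore the finitely many $v$ in the range of $\gamma$, and put $\beta_v(u)=P_p(\gamma(X)>v)$. The risk under $\ell_c$, divided by $b-a$, is
$$W_v(u)=(u-v)_+(1-\beta_v(u))+(v-u)_+\beta_v(u).$$
It vanishes unless $\gamma_-<v<u$ or $u<v<\gamma_+$. By (1), it suffices to find, for each $u\in(0,1)$, a number $\lambda\in[0,1]$ not depending on $v$ such that
$$W_v(u)\le\lambda W_v(1)+(1-\lambda)W_v(0).\tag{17}$$

Let $(T,\Lambda)=(1/3,4)$ if $n=1$, and $(T,\Lambda)=(1/4,e^2)$ if $n\ge2$. Condition (15) implies
$$1-\beta_v(u)\le e^{1-u}(1-\beta_v(1)),\qquad\beta_v(u)\le e^u\beta_v(0),\tag{18}$$
$$\gamma_-^{-1}-1\le\Lambda(\gamma_+^{-1}-1),\qquad0\le\beta_v'\le T.\tag{19}$$
For (18), the likelihood ratio of $p$ to $b$ is at most $\{(1-p)/(1-b)\}^n\le e^{1-u}$, and that of $p$ to $a$ is at most $(p/a)^n\le e^u$. For the first part of (19), the ratio of the extreme posterior odds is
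$$\Big\{\frac{b(1-a)}{a(1-b)}\Big\}^n\le(1+1/n)^{2n}\le\Lambda.$$
For the second part, $\beta_v'$ is either zero or $n(b-a)$ times a Binomial$(n-1,p)$ point probability. If $n=1$, (15) gives $b-a\le1/3$. If $n\ge2$, put $h=\min(a,1-b)$. The point probability is at most $\max(p,1-p)\le1-h$, so $\beta_v'\le h(1-h)\le1/4$.

We now choose $\lambda$.

(i) *$\gamma_-\ge Tu$ and $1-\gamma_+\ge T(1-u)$.* Take $\lambda=u$. If $\gamma_-<v<u$, put $\alpha=1-\beta_v(1)$. By (19), $1-\beta_v(u)\le\alpha+T(1-u)$ and $\beta_v(0)\ge1-\alpha-T$. The right side of (17) minus its left side is therefore at least
$$u(1-v)\alpha+(1-u)v(1-\alpha-T)-(u-v)\{\alpha+T(1-u)\}=(1-u)(v-Tu)\ge0.$$
If $u<v<\gamma_+$, the same calculation with $\alpha=\beta_v(0)$ gives the lower bound $u\{1-v-T(1-u)\}\ge0$.

(ii) *$\gamma_-<Tu$.* Take $\lambda=ue^{1-u}\le1$. If $v<u$, then $u-v\le u(1-v)$, and (18) gives $W_v(u)\le\lambda W_v(1)$. If $u<v<\gamma_+$, then (18) gives
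$$W_v(u)\le(1-u/\gamma_+)\,e^u\,W_v(0).$$
By (19), for either value of $(T,\Lambda)$,
$$\frac u{\gamma_+}\ge u+\frac{1/T-u}\Lambda\ge0.54+0.86u.$$
It remains to check that
$$F(u)=ue^{1-u}+(0.46-0.86u)e^u\le1\qquad\text{on }[0,1].$$
The function $F$ is concave there, with $F(0.4)<0.91$ and $|F'(0.4)|<0.02$. Its tangent at $0.4$ gives the required bound.

(iii) *$1-\gamma_+<T(1-u)$.* This becomes case (ii) on replacing $(X,p)$ by $(n-X,1-p)$.

Thus (17) holds in all cases, and (16) follows. $\square$

Our last result shows that the order $n^{-1/2}$ in Theorem 2 requires exact symmetry. For $K\ge1$, let $\mathcal B_K$ be the class of Bregman losses with $\psi''(x)\le K\psi''(1-x)$ for all $x$. The symmetric losses form $\mathcal B_1$.

**Corollary 2.** *Let $K>1$, $n\ge1$ and $p\in[a,1-a]$, with $0<a<1/2$.*

*(a) If $1-2a\le1/(2n+1)$, then under each loss in $\mathcal B_K$ the Bayes estimator for some prior on $\{a,1-a\}$ is minimax.*

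*(b) If $1-2a\ge\frac1n\log\frac{2K}{K-1}$, then under some loss in $\mathcal B_K$ no such estimator is minimax.*

**Proof.** Part (a) follows from Theorem 3 and Lemma 1. For (b), take $\omega=1/K$ and $p_0=1/2$ in Lemma 5. With $\mu=1-2a$, condition (12) becomes $(1-\mu)^n<(K-1)/(2K)$. This holds because $(1-\mu)^n<e^{-n\mu}$. Lemma 1 completes the proof. $\square$
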